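\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{Pertinent Prediction Inference of Time Series\\ with Arbitrarily Trained Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bootstrap prediction interval is pertinent when it reproduces the law of the estimation error on that error's own scale. For deep neural networks, existing arguments for pertinence rest on assumed limit distributions. We determine when pertinence is attainable with no assumption on the training. For a Markov series of order $d$ with an $r$-H\"older conditional mean and a nonparametric transition law, we construct a resampling scheme that recovers the conditional law of the estimation error, bias included, to resolution
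\[
\delta_n=n^{-r/(2r+d)}(\log n)^{-(r+d)/(2r+d)}.
\]
This is finer than the minimax rate for estimating the conditional mean itself. The training algorithm may be any measurable function of the whole sample. No stability, undersmoothing, held-out data or limit distribution is required, and the scheme adapts to $r$. We also prove that no scheme has a resolution of smaller order, even with known Gaussian innovations. Hence pertinence at scale $1/a_n$ is attainable for all training algorithms if and only if $a_n\delta_n\to0$.
\end{abstract}

{\footnotesize
\noindent\textbf{\textit{Keywords:}} Forecasting, Pertinence, Resampling, Deep neural networks, Minimax theory\\
\noindent\textbf{\textit{2020 Mathematics Subject Classification codes:}} 62G09, 62G20, 62M20, 62C20}

\section{Introduction}

The error of a one-step forecast $\hat f_n(\bm Y_n)$ is the sum of the next innovation and the estimation error $f_0(\bm Y_n)-\hat f_n(\bm Y_n)$. The second term vanishes in the limit, so an interval can be asymptotically valid while ignoring it. \citet{PP} therefore call a bootstrap interval \emph{pertinent} only if it also reproduces the law of this term after magnification to a non-trivial scale. For kernel estimators of an autoregression, pertinence is obtained by choosing bandwidths that control the bias \citep{PW}.

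\citet{Wu} recently proposed pertinent intervals based on ReLU deep neural networks (DNN). That paper assumes that the magnified estimation error has a limit distribution, and argues that the forward bootstrap has the same limit because the two series have asymptotically the same stationary law. A high-level matching condition is also imposed by \citet{Chang} for a bootstrap based on deep generative models. Such conditions are hard to verify for a trained network. They can also fail, since the regression function of the bootstrap world is itself a network and leaves no approximation error to reproduce. This raises the question of whether any resampling scheme can capture the estimation error of a network about whose training nothing is known.

Several lines of work bear on this question. For particular smoothers, bias can be accommodated by asking for coverage on average over the covariate, or at most covariate values \citep{Wahba,HH,CLM}. For black boxes, wild refitting gives upper bounds on the mean squared error in fixed-design regression under a non-expansiveness condition \citep{Wain}. \citet{FKMT} use sample amplification \citep{AGSV} to estimate probabilities of data-dependent events. Pertinence asks for something different from an error bound or a test error. It concerns the whole law of a variable that is never observed and is negligible next to the noise. For a rate-optimal network, even the best alternative estimator of $f_0$ is too inaccurate to stand in for the truth. A reason for hope comes from Gaussian white noise, where the $L_1$ norm of an $r$-smooth signal can be estimated at the rate $(n\log n)^{-r/(2r+1)}$, slightly faster than the signal \citep{LNS,HJM}. There, however, the functional is fixed in advance and the noise is known and independent.

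We answer the question over H\"older classes. For every training algorithm, Theorem~\ref{thm:upper} recovers the conditional law of the estimation error up to a small error in probability and a horizontal displacement of order
\begin{equation}\label{eq:delta}
\delta_n(r):=\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{r/(2r+d)}.
\end{equation}
The result concerns the network actually fitted to the whole series. Since $\delta_n(r)=o(n^{-r/(2r+d)})$, it covers networks that converge at the minimax rate. The innovations need not be additive or identically distributed. Theorem~\ref{thm:lower} shows that \eqref{eq:delta} is optimal, including the power of the logarithm.

The main device is a way to tilt a Markov path whose transition law is unknown. The likelihood ratio of the tilted path is nearly a computable statistic times the exponential of a local average of $f_0$. Analytic continuation across bandwidths turns these exponentials into a fine random rounding of $f_0$. The tilts are applied so sparsely that the training algorithm cannot detect them. Several ideas are borrowed. Probing an estimator by perturbing its data is classical \citep{Ye,Efron}. The use of an indistinguishable synthetic sample to evaluate a data-dependent quantity is in the spirit of \citet{FKMT}, and we claim no novelty for that principle. Polynomial approximation and moment matching follow \citet{LNS} and \citet{CL}, and the bandwidth is chosen as in \citet{Lep}.

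Section~\ref{sec:alg} describes the training algorithms and the target. Section~\ref{sec:main} builds the scheme and states the theorems. Section~\ref{sec:disc} discusses their scope, and the Appendix contains all proofs.

\section{Neural Networks and Training Algorithms}\label{sec:alg}

Write $\bar Y_n=(Y_1,\dots,Y_n)$ and $\bm Y_t=(Y_t,\dots,Y_{t-d+1})$, and let $f_0(\bm x)=\E[Y_{t+1}\mid\bm Y_t=\bm x]$.

\begin{definition}
A \emph{training algorithm} is a measurable map $\mathcal A:\R^n\times\R^d\to\R$. Its fit is $\hat f_n=\mathcal A(\bar Y_n;\cdot)$.
\end{definition}

This includes ReLU networks of any size, trained by any optimizer, with architecture and stopping time tuned on the same data. A random seed is treated as fixed. Following \citet{Wu}, the estimation error at horizon $j\ge1$ is
\[
A_{n+j}=f_0(\bm Y_{n+j-1})-\hat f_n(\bm Y_{n+j-1}).
\]
We condition on as much of the sample as leaves this variable random. Put $n'=n-1$ if $j=1$ and $n'=n$ if $j\ge2$. The target is
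\[
G(z)=\PP(A_{n+j}\le z\mid\bar Y_{n'}).
\]
In both cases $\hat f_n(\bm Y_{n+j-1})=\Gamma(\bar Y_{n'};\bm Y_{n+j-1})$ for a known map $\Gamma$. For $j\ge2$ we have $\Gamma=\mathcal A$. For $j=1$, $\Gamma(\bar y;\bm x)$ appends the first coordinate of $\bm x$ to $\bar y$, trains, and evaluates at $\bm x$.

\begin{definition}\label{def:pert}
An estimate $\widehat G$ of $G$ is \emph{pertinent at scale $1/a_n$} if the L\'evy distance between $\widehat G(\cdot/a_n)$ and $G(\cdot/a_n)$ tends to zero in probability.
\end{definition}

This is a conditional form of condition D2 in \citet{Wu}, which compares $\PP(a_nA_{n+j}\le z)$ with its bootstrap counterpart. It does not require a limit to exist. If $G(\cdot/a_n)$ has a non-random limit in probability, it implies D2.

\begin{remark}[A limit distribution is not enough]
Let $d=1$ and $f_0=0$, with standard normal innovations, and let $a_n\to\infty$. Suppose the algorithm always returns the ReLU network $x\mapsto x/a_n$. Then $a_nA_{n+j}=-Y_{n+j-1}$ is standard normal, and the stationary law of the forward bootstrap series converges to the true one. Yet refitting returns the same network, so the bootstrap estimation error is zero. The example isolates the difficulty caused by approximation error.
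\end{remark}

To treat all scales at once, define for distribution functions $F,F'$ and $\delta\ge0$
\[
D_\delta(F,F')=\sup_z\max\{F(z)-F'(z+\delta),\,F'(z)-F(z+\delta)\}.
\]
This is the Kolmogorov distance with horizontal tolerance $\delta$. It is non-increasing in $\delta$, and
\begin{equation}\label{eq:tri}
D_{\delta+\delta'}(F,F'')\le D_\delta(F,F')+D_{\delta'}(F',F''),\qquad D_\delta(F,F')\le\PP(|U-U'|>\delta)
\end{equation}
whenever $U\sim F$ and $U'\sim F'$.

\section{Pertinent Inference with an Arbitrary Network}\label{sec:main}

Let $\{Y_t\}$ be a stationary Markov chain of order $d$ with transition density $p(y|\bm x)$. Fix $K\ge1$, $\gamma\ge1$ and $\nu\in(0,1]$. We denote by $\mathcal P_r$ the class of laws that satisfy the following conditions.
\begin{itemize}
\item A1. $K^{-1}e^{-K|y|^\gamma}\le p(y|\bm x)\le Ke^{-|y|^\gamma/K}$ for all $y$ and $\bm x$.
\item A2. $|p(y|\bm x)-p(y'|\bm x')|\le K(|y-y'|+\|\bm x-\bm x'\|)^\nu$.
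\item A3. $\|f_0\|_{C^r}\le K$. That is, the partial derivatives of order at most $\lceil r\rceil-1$ are bounded by $K$, and those of order $\lceil r\rceil-1$ are H\"older with exponent $r-\lceil r\rceil+1$ and constant $K$.
\end{itemize}
The exponent $\nu$ may be arbitrarily small, so the transition law can be much harder to estimate than $f_0$. By A1, the blocks $Z_t=\bm Y_{dt}$ form a Markov chain satisfying Doeblin's condition. Thus, from any initial state, the law of $Z_t$ is within $\rho^t$ in total variation of the stationary law $\Pi$, where $\rho=\rho(K,d)<1$.

We fix a horizon $j$, a tolerance $\eta\in(0,1)$ and a range $0<r_-\le r\le r_+$ for the unknown smoothness. Positive constants $c,C$ depend only on $(d,j,K,\gamma,\nu,r_-,r_+,\eta)$ and may change between occurrences. All statements hold for $n$ beyond a threshold with the same dependence. Set
\begin{gather*}
R=(c_0\log n)^{1/\gamma},\qquad M=\lfloor n^{c_1}\rfloor,\qquad J=\lfloor c_2\log n\rfloor,\\
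\ell=\lceil\log n\rceil,\qquad I=\lceil r_-^{-1}\log_2\log n\rceil,\qquad B=\lceil\log^3n\rceil.
\end{gather*}
The constants $c_0,c_1,c_2\in(0,1)$ are chosen small, in this order. The constants in Lemmas~\ref{lem:win}--\ref{lem:ext} do not depend on $c_2$.

Let $h(r)=(\log n/n)^{1/(2r+d)}$, and let $\mathcal H$ be the set of powers of $2$ in $[h(r_-)/2,h(r_+)]$. Until Section~\ref{sec:thm} we fix $h\in\mathcal H$ and put
\[
N=nh^d,\qquad\sigma_h=\sqrt{(\log n)/N}.
\]
Each of $h$, $1/N$ and $\sigma_h$ is at most $n^{-c}$. The lemmas assume $\PP\in\mathcal P_r$ and $h\le h(r)$, the latter being equivalent to $h^r\le\sigma_h$.

\subsection{Windows and bridges}\label{sec:win}

Choose $\Lambda$ so that $(d+j)\int_{|y|>\Lambda}Ke^{-|y|^\gamma/K}dy\le\eta/4$, and let $E_0=\{\bm Y_{n'}\in[-\Lambda,\Lambda]^d\}$. Then $\PP(E_0^c)\le\eta/4$. Outside $E_0$, or if a step below is undefined, the scheme returns a point mass at zero. Let $t_0,t_1,t_2$ be the integer parts of $n/(3d)$, $n/(2d)$ and $2n/(3d)$.

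\emph{A crude pilot.} Divide $[-R,R]$ into equal intervals of length $\hbar\asymp n^{-1/(8d+8)}$. Let $\tilde p(y|\bm x)$ be the resulting histogram estimate of the transition density on $[-R,R]^{d+1}$, computed from the pairs $(Z_t,Y_{dt+1})$, $2\le t<t_0$. Values below $1/n$ are raised to $1/n$.

\emph{Forecast origins.} Starting from $\bm Y_{n'}$, simulate $M$ independent paths $(y_{n'+1},\dots,y_{n+j-1})$ with density proportional to $\prod_t\tilde p(y_t|\bm y_{t-1})\one\{|y_t|\le\Lambda\}$. Call their terminal states $\bm x_1,\dots,\bm x_M$. The $k$th \emph{cell} is $\bm x_k+[-h,h]^d$, and we require the cells to be disjoint.

\emph{Windows.} Let $\tau_1$ be the first $t>t_0$ at which $Z_t$ lies in a cell, and let $\tau_{b+1}$ be the first such $t>\tau_b+\ell+1$. Keep those $\tau_b\le t_2$. Window $b$ has left end $X_b=Z_{\tau_b}$, interior $(Z_{\tau_b+1},\dots,Z_{\tau_b+\ell})$ and right end $Z_{\tau_b+\ell+1}$. It belongs to the cell containing $X_b$. Its response $V_b=Y_{d\tau_b+1}$ is the first observation of its interior. The window is \emph{early} if $\tau_b\le t_1$ and \emph{late} otherwise. It is \emph{regular} if all its observations lie in $[-R,R]$.

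For a regular window, let $P_b$ be the law on $[-R,R]^{d\ell}$ whose density is proportional to the product of the $d(\ell+1)$ transition densities leading from its left end to its right end. Let $Q_b$ be the same bridge law computed with $\tilde p$. For an irregular window, let $P_b=Q_b$ be the point mass at its interior.

\emph{Local weights.} For cell $k$ and $0\le i\le I$, fit a polynomial of degree $\lceil r_+\rceil$ by least squares to the pairs $(X_b,V_b)$ from late windows with $\|X_b-\bm x_k\|_\infty\le2^{-i}h$. Write its value at $\bm x_k$ as $\sum_b\kappa_{ib}V_b$, with weight zero on unused windows. Let $\tilde f_k$ be the corresponding value for $i=0$ computed from the early windows. For a late window of cell $k$, put
\[
e_b=V_b-\tilde f_k,\qquad\bar e_b=\E_{P_b}e_b.
\]
Finally, let $\mathcal S$ be generated by the $\bm x_k$, the $\tau_b$, the list of regular windows, and all of $\bar Y_{n'}$ except the interiors of regular late windows.

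\begin{lemma}\label{lem:win}
Given $\mathcal S$, the interiors of the late windows are independent with laws $P_b$. There is an $\mathcal S$-measurable event $E_1\subset E_0$ with $\PP(E_0\setminus E_1)\le n^{-c}$ on which the construction is well defined and $|\log(\tilde p/p)|\le n^{-c}$ on $[-R,R]^{d+1}$. On $E_1$, for all $k$ and $i$, the late windows of cell $k$ number at most $CN$ and satisfy:
\begin{itemize}
\item[(i)] $|dQ_b/dP_b-1|\le n^{-c}$, \ $|e_b|\le\log^2n$, \ and $\sum_b|\bar e_b|\le n^{-c}N$;
\item[(ii)] $|\kappa_{ib}|\le C2^{id}/N$ \ and $\sum_b\kappa_{ib}^2\operatorname{Var}_{P_b}(e_b)\le C2^{id}/N$;
\item[(iii)] $|\tilde f_k-f_0(\bm x_k)|\le C\sigma_h$ \ and $|\tilde f_k+\sum_b\kappa_{ib}\bar e_b-f_0(\bm x_k)|\le C2^{-ir_-}\sigma_h$.
\end{itemize}
\end{lemma}

Through Lemma~\ref{lem:pert} we work conditionally on $\mathcal S$, on $E_1$. Let $W_k$ collect the interiors of the late windows of cell $k$, with law $\mathbf P_k$ and expectation $\mathbf E_k$. The series is a function $\bar Y(W)$ of $W=(W_1,\dots,W_M)$. None of these divisions of the sample restricts the training algorithm, which sees every observation.

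\subsection{Tilting and extrapolation}

Put $\varrho=2^{r_-/2}$ and $w_*=\min\{2^{-d-1},(\varrho-1)/2\}$. We combine all bandwidths in the polynomials
\[
\kappa_b(w)=\kappa_{0b}+\sum_{i=1}^Iw^i(\kappa_{ib}-\kappa_{i-1,b}),\qquad\theta_k(w)=\frac1\Theta\sum_b\kappa_b(w)\bar e_b,
\]
where $\Theta=C_1\sigma_h$ and $b$ ranges over the late windows of cell $k$. By Lemma~\ref{lem:win}(iii), the coefficient of $w^i$ in $\Theta\theta_k$ is at most $C2^{-ir_-}\sigma_h$ in absolute value. Also $\kappa_b(1)=\kappa_{Ib}$. Hence, for a large constant $C_1$,
\begin{equation}\label{eq:theta}
\sup_{w\in\mathbb C,\,|w|\le\varrho}|\theta_k(w)|\le1,\qquad|\tilde f_k+\Theta\theta_k(1)-f_0(\bm x_k)|\le C\sigma_h/\log n.
\end{equation}
The value $w=1$ has the accuracy we need, but we will only use tilts with small $w$, where the weights are small.

For a label $\lambda=(l,w)\in\{0,\dots,J-1\}\times[0,w_*]$, set $s_b=-l\kappa_b(w)/\Theta$. To \emph{tilt cell $k$ with label $\lambda$}, treat its regular late windows independently, and replace the interior of window $b$ by a fresh draw from $Q_b$ with probability
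\[
\mathsf a_b=|s_b|\log^2n-s_be_b.
\]
Let $L_{k\lambda}$ be the density, with respect to $\mathbf P_k$, of the result of tilting $W_k\sim\mathbf P_k$. Define the computable function
\[
H_{k\lambda}(W_k)=\prod_b(1+s_be_b),
\]
where the product is over all late windows of the cell.

\begin{lemma}\label{lem:tilt}
We have $\mathsf a_b\in[0,1]$, and
\[
\big\|L_{k\lambda}/H_{k\lambda}-e^{l\theta_k(w)}\big\|_{L^4(\mathbf P_k)}\le e^Jn^{-c},\qquad\mathbf E_kL_{k\lambda}^{2}+\mathbf E_kL_{k\lambda}^{-2}\le e^{CJ}.
\]
\end{lemma}

Thus the unknown transition law enters the likelihood ratio essentially through the single number $\theta_k(w)$. The next lemma is deterministic. It combines such exponentials into a random rounding of $\theta_k(1)$ with precision $1/J$.

\begin{lemma}\label{lem:ext}
There are explicit points $g_1,\dots,g_J\in[-1,1]$, a map $q$ from $[-1,1]$ to the probability vectors in $\R^J$, a set $\mathcal L$ of at most $CJ^2$ labels, and vectors $\alpha_\lambda\in\R^J$ with $\sum_{\lambda\in\mathcal L}\|\alpha_\lambda\|_1\le e^{CJ}$, such that:
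\begin{itemize}
\item[(i)] $\sum_mq_m(x)\one\{|g_m-x|>s/J\}\le C/s$ for all $|x|\le1$ and $s\ge1$;
\item[(ii)] every real polynomial $\theta$ bounded by $1$ on the complex disc $|w|\le\varrho$ satisfies
\[
\Big\|\sum_{(l,w)\in\mathcal L}\alpha_{(l,w)}e^{l\theta(w)}-q(\theta(1))\Big\|_1\le e^{-J}.
\]
\end{itemize}
\end{lemma}

\subsection{The refitting scheme}

Give $\R^{M\times J}$ the inner product $\langle v,v'\rangle=M^{-1}\sum_{k,m}v_{km}v'_{km}$. Let $\mathcal U$ be the convex set of arrays whose rows are probability vectors. The unknown array $u$ with rows $u_k=q(\theta_k(1))$ belongs to $\mathcal U$. Define
\[
\chi_z(W)_{km}=\one\{\tilde f_k+\Theta g_m-\Gamma(\bar Y(W);\bm x_k)\le z\},\qquad F_{v,W}(z)=\langle v,\chi_z(W)\rangle.
\]
By \eqref{eq:theta} and Lemma~\ref{lem:ext}(i), $F_{u,W}$ approximates the error distribution of the network trained on $\bar Y(W)$. It is linear in $u$, however irregular the training may be.

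A \emph{perturbation} of $W$ marks each cell independently with probability $\vartheta=M^{-3/4}$ and tilts each marked cell with an independent uniform label $\lambda_k\in\mathcal L$. Call the result $W'$. Let $\Xi$ be the array with rows
\[
\Xi_k=\frac{\one\{k\text{ is marked}\}}{\vartheta}\cdot\frac{|\mathcal L|\,\alpha_{\lambda_k}}{H_{k\lambda_k}(W'_k)},
\]
and let $T(z)$ be $F_{\Xi,W'}(z)$ clipped to $[0,1]$. The perturbation returns $(W',T)$.

\begin{lemma}\label{lem:pert}
If $c_2$ is small enough and $W\sim\bigotimes_k\mathbf P_k$, then the laws of $W$ and $W'$ are within $n^{-c}$ in total variation, and $\E\sup_z|T(z)-F_{u,W'}(z)|\le n^{-c}$.
\end{lemma}

Lemma~\ref{lem:pert} evaluates the network trained on the perturbed series. Without stability, that network may be quite different from the original. We reach the original by learning $u$ backwards along a chain of perturbations.

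\begin{algo}[Estimation of $G$ at bandwidth $h$]\label{alg}\mbox{}
\begin{enumerate}
\item Carry out the construction of Section~\ref{sec:win} and set $W^{(0)}=W$.
\item For $t=1,\dots,B$, perturb $W^{(t-1)}$ to obtain $(W^{(t)},T^{(t)})$.
\item For $v\in\mathcal U$, let $z$ maximize the step function $|T^{(t)}-F_{v,W^{(t)}}|$, and let $\Delta=T^{(t)}(z)-F_{v,W^{(t)}}(z)$. Define $\mathsf U_t(v)$ as the projection of $v+J^{-1}\Delta\,\chi_z(W^{(t)})$ onto $\mathcal U$.
\item Let $v^{(0)}$ have all entries $1/J$, and put $v^{(t)}=\mathsf U_1\circ\dots\circ\mathsf U_t(v^{(0)})$.
\item Return $\widehat G_h=F_{\bar v,W}$, where $\bar v=B^{-1}\sum_{t=0}^{B-1}v^{(t)}$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:fixed}
Put $\delta(h)=C_2\sigma_h/\log n$ with $C_2$ a large constant. For every training algorithm,
\[
\PP\big(E_0\cap\{D_{\delta(h)}(\widehat G_h,G)>\eta\}\big)\le C/\log^2n.
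\]
\end{lemma}

\subsection{Pertinence and its exact limit}\label{sec:thm}

Run Algorithm~\ref{alg} for every $h\in\mathcal H$. Let $\hat h$ be the largest $h$ such that
\[
D_{\delta(h)+\delta(h')}(\widehat G_h,\widehat G_{h'})\le2\eta\quad\text{for all }h'\in\mathcal H\text{ with }h'\le h,
\]
and set $\widehat G=\widehat G_{\hat h}$. This estimate uses $\bar Y_{n'}$, auxiliary randomness and black-box calls to $\mathcal A$. It takes $O(\log^4n)$ training runs if $j\ge2$, and $O(n^{c_1}\log^4n)$ if $j=1$, where $c_1$ may be arbitrarily small.

\begin{theorem}\label{thm:upper}
There are constants $C$ and $n_0$ such that, for all $n\ge n_0$, all $r\in[r_-,r_+]$, all $\PP\in\mathcal P_r$ and every training algorithm,
\[
\PP\big(D_{C\delta_n(r)}(\widehat G,G)>3\eta\big)\le\eta.
\]
\end{theorem}

The resolution cannot be improved, even in the simplest case.

\begin{theorem}\label{thm:lower}
Let $Y_t=f_0(\bm Y_{t-1})+\epsilon_t$ be stationary with i.i.d.\ standard normal innovations, and let $\mathcal A\equiv0$. For each $r>0$ and $j\ge1$ there is $c>0$ such that
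\[
\liminf_{n\to\infty}\ \inf_{\widetilde G}\ \sup_{\|f_0\|_{C^r}\le1}\PP\big(D_{c\delta_n(r)}(\widetilde G,G)>1/25\big)\ge1/7.
\]
The infimum is over all randomized estimators based on $\bar Y_n$.
\end{theorem}

These Gaussian models lie in $\mathcal P_r$ when $\gamma=2$, $\nu\le\min(r,1)$ and $K$ is large.

\begin{corollary}\label{cor}
\begin{itemize}
\item[(i)] If $a_n\delta_n(r)\to0$, some scheme is pertinent at scale $1/a_n$, uniformly over $\mathcal P_r$ and all training algorithms. If $\mathcal P_r$ contains the models of Theorem~\ref{thm:lower}, this condition is also necessary.
\item[(ii)] Put $\delta_n^+=\delta_n(r)\log\log n$. One scheme, which does not use $r$, satisfies $D_{\delta_n^+}(\widehat G,G)\to0$ in probability, uniformly over $r\in[r_-,r_+]$, $\mathcal P_r$ and all training algorithms. It is therefore pertinent for every $a_n=O(n^{r/(2r+d)})$.
\item[(iii)] For that scheme, suppose $\sup_z\{G(z+\delta_n^+)-G(z)\}\to0$ in probability. Then $\sup_z|\widehat G(z)-G(z)|\to0$ in probability. Moreover, for $\alpha\in(0,1)$, the conditional probability given $\bar Y_{n'}$ that
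\[
f_0(\bm Y_{n+j-1})\in\hat f_n(\bm Y_{n+j-1})+\big[\widehat G^{-1}(\alpha/2),\ \widehat G^{-1}(1-\alpha/2)\big]
\]
tends to $1-\alpha$ in probability.
\end{itemize}
\end{corollary}

\begin{remark}[Intervals without undersmoothing]
The condition in (iii) holds if $G(\cdot/a_n)$ converges to a continuous law for some $a_n=O(n^{r/(2r+d)})$. The interval then has asymptotically exact coverage and length $O_P(1/a_n)$, whatever the share of bias in the error. This does not conflict with the limits on adaptive confidence intervals \citep{Low}. Coverage is averaged over at least one observation, and it is claimed only when the error is spread out.
\end{remark}

\begin{remark}[The pertinent prediction interval]
Suppose the innovations are additive and i.i.d. Draw $\epsilon^*$ from $\tilde p(\cdot|\bm0)$, normalized and centered. By Lemma~\ref{lem:win} and A1, its law is consistent for the innovation law. Draw $A^*\sim\widehat G$ independently. The root $\epsilon^*+A^*$ then meets conditions D1 and D3 of \citet{Wu}, and D2 in the form of Definition~\ref{def:pert}. For $j=1$, adding its quantiles to $\hat f_n(\bm Y_n)$ gives a pertinent prediction interval at each scale covered by Corollary~\ref{cor}.
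\end{remark}

\section{Discussion}\label{sec:disc}

Pertinence does not require a distribution theory for trained networks. Over H\"older classes, the law of the estimation error of any algorithm can be recovered from the series it was trained on, more finely than the conditional mean can be estimated. The best possible resolution is $\delta_n(r)$.

Three limitations should be noted. First, the gain over the minimax rate is logarithmic and our constants are large. The scheme establishes what is possible, and we make no claim about its performance at moderate sample sizes. Second, A1 excludes unbounded conditional means and heavy tails. Third, $\delta_n(r)$ depends on the full order $d$. A network that exploits compositional structure may have errors below this resolution, in which case the scheme only finds them to be small. The optimal resolution over such structured classes is not determined here.

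\begin{thebibliography}{99}\small
\bibitem[Axelrod et al.(2020)]{AGSV} Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: increasing dataset size even when learning is impossible. \emph{ICML}.
\bibitem[Cai and Low(2011)]{CL} Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39.
\bibitem[Cai et al.(2014)]{CLM} Cai, T. T., Low, M. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. \emph{J. Amer. Statist. Assoc.} 109.
\bibitem[Chang et al.(2026)]{Chang} Chang, J., Jiao, Y., Kang, L. and Shi, J. (2026). Deep bootstrap. arXiv:2602.10587.
\bibitem[Efron(2004)]{Efron} Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. \emph{J. Amer. Statist. Assoc.} 99.
\bibitem[Feldman et al.(2026)]{FKMT} Feldman, V., Kale, S., Majid, M. and Talwar, K. (2026). Data-dependent probability estimation via sample amplification. arXiv:2611.28399.
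\bibitem[Hall and Horowitz(2013)]{HH} Hall, P. and Horowitz, J. (2013). A simple bootstrap method for constructing nonparametric confidence bands for functions. \emph{Ann. Statist.} 41.
\bibitem[Han et al.(2020)]{HJM} Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probab. Theory Related Fields} 177.
\bibitem[Lepski(1990)]{Lep} Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35.
\bibitem[Lepski et al.(1999)]{LNS} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.
\bibitem[Low(1997)]{Low} Low, M. G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25.
\bibitem[Pan and Politis(2016)]{PP} Pan, L. and Politis, D. N. (2016). Bootstrap prediction intervals for linear, nonlinear and nonparametric autoregressions. \emph{J. Statist. Plann. Inference} 177.
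\bibitem[Politis and Wu(2023)]{PW} Politis, D. N. and Wu, K. (2023). Multi-step-ahead prediction intervals for nonparametric autoregressions via bootstrap: consistency, debiasing, and pertinence. \emph{Stats} 6.
\bibitem[Wahba(1983)]{Wahba} Wahba, G. (1983). Bayesian ``confidence intervals'' for the cross-validated smoothing spline. \emph{J. R. Stat. Soc. B} 45.
\bibitem[Wainwright(2025)]{Wain} Wainwright, M. J. (2025). Wild refitting for black box prediction. arXiv:2506.21460.
\bibitem[Wu(2026)]{Wu} Wu, K. (2026). Prediction inference of time series with standard ReLU deep neural networks. arXiv:2608.15362.
\bibitem[Ye(1998)]{Ye} Ye, J. (1998). On measuring and correcting the effects of data mining and model selection. \emph{J. Amer. Statist. Assoc.} 93.
\end{thebibliography}

\appendix
\section{Proof}

\subsection{Proof of Lemma~\ref{lem:win}}

Here ``with high probability'' means outside a subset of $E_0$ of probability at most $n^{-c}$. The exponents obtained for a single cell do not depend on $c_1$, so union bounds over the cells are valid once $c_1$ is small. Since $2^I$ is bounded by a power of $\log n$, powers of $2^I$ can be absorbed into $n^{-c}$.

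\medskip\noindent\emph{Step 1: the pilot.} On $[-R,R]^{d+1}$ we have $p\ge\underline p:=K^{-1}n^{-Kc_0}$. For a histogram cube $Q$ and interval $Q'$, let $N_Q$ count the $t$ with $Z_t\in Q$. Let $N_{QQ'}$ count those for which also $Y_{dt+1}\in Q'$. The histogram equals $N_{QQ'}/(\hbar N_Q)$ on $Q\times Q'$. By Azuma's inequality, with probability at least $1-1/n$, all $Q,Q'$ satisfy
\[
N_Q\ge cn(\underline p\hbar)^d-\sqrt n\log n,\qquad\Big|N_{QQ'}-\sum_t\one\{Z_t\in Q\}\int_{Q'}p(y|Z_t)dy\Big|\le\sqrt n\log n.
\]
For small $c_0$, A2 then gives
\[
|\tilde p-p|\le C\hbar^\nu+\frac{C\log n}{\sqrt n\,\underline p^d\hbar^{d+1}}\le n^{-c}\underline p.
\]
Thus $|\log(\tilde p/p)|\le n^{-c}$. A bridge involves $d(\ell+1)$ factors, so $|dQ_b/dP_b-1|\le n^{-c}$.

Similarly, the law of a simulated path has density $1+O(n^{-c})$ with respect to the true path law conditioned to stay in $[-\Lambda,\Lambda]$. That conditioning event has probability at least $1-\eta/4$. Hence, given $\bar Y_{n'}$,
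\begin{equation}\label{eq:origin}
\text{the laws of $\bm x_k$ and $\bm Y_{n+j-1}$ are within $\eta/4+n^{-c}$ in total variation.}
\end{equation}
Also, the first coordinate of $\bm x_k$ has density at most $2K$. The cells are therefore disjoint except with probability $CM^2h\le n^{-c}$.

\medskip\noindent\emph{Step 2: conditional independence.} Define $\mathcal S_0\subset\mathcal S$ by also hiding the interiors of regular early windows. Changing the interior of a regular window within $[-R,R]^{d\ell}$ changes neither the $\tau_b$ nor the list of regular windows. It also leaves the sampling law of the $\bm x_k$ unchanged, as this depends only on $\bar Y_{dt_0}$ and $\bm Y_{n'}$. No transition density involves two interiors. The joint density therefore factorizes, and given $\mathcal S_0$ all interiors are independent with laws $P_b$. The first assertion follows.

The events in Steps 3 and 4 depend only on the $\bm x_k$ and the first $t_2+\ell+1$ blocks. At a cost $\rho^{cn}$ in total variation, we may bound their probabilities as if $\bm Y_{n'}$ were independent of these blocks. Then, given $\bar Y_{dt_0}$ and the $\bm x_k$, the blocks remain Markov and the $\tau_b$ are stopping times.

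\medskip\noindent\emph{Step 3: the design.} Write $h_i=2^{-i}h$. Divide $\bm x_k+[-h_i,h_i]^d$ into a fixed number of equal subcubes. Take this number so large that every polynomial of degree at most $\lceil r_+\rceil$ is, in absolute value, at least half its maximum throughout one subcube.

Call $t$ free if it is not among $\tau_b+1,\dots,\tau_b+\ell+1$ for any $b$. This event is determined before time $t$. The expected number of non-free times is at most $C\ell nMh^d\le n^{1-c}$. So, with high probability, at least half the times in each of $(t_0,t_1]$ and $(t_1,t_2]$ are free.

The number of early, or late, windows starting in a subcube $Q$ is $\sum_t\one\{t\text{ free},Z_t\in Q\}$ over the relevant range. By A1, $\PP(Z_t\in Q\mid Z_{t-1})\asymp h_i^d$. The compensator of this count is thus of order $nh_i^d$, and its martingale part has variance at most $Cnh_i^d$. By Chebyshev's inequality, with high probability all the counts lie between $cnh_i^d$ and $Cnh_i^d$.

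Let $\psi_{ib}$ be the vector of monomials in $(X_b-\bm x_k)/h_i$, set to zero if $\|X_b-\bm x_k\|_\infty>h_i$. By the choice of subcubes, $\sum_b\psi_{ib}\psi_{ib}^\top$ has smallest eigenvalue at least $cnh_i^d$. This holds for early and late windows separately, as does the rest of Steps 3 and 4. Consequently $|\kappa_{ib}|\le C2^{id}/N$ and $\sum_b|\kappa_{ib}|\le C$. The weights reproduce polynomials, so $\sum_b\kappa_{ib}=1$ and, by A3,
\begin{equation}\label{eq:bias}
\Big|\sum_b\kappa_{ib}f_0(X_b)-f_0(\bm x_k)\Big|\le Ch_i^r\le C2^{-ir_-}\sigma_h.
\end{equation}

\medskip\noindent\emph{Step 4: the right end reveals little about the response.} Put $\varepsilon_b=V_b-f_0(X_b)$ and
\[
\mu_b=\E_{P_b}\varepsilon_b,\qquad\mu_b'=\E_{P_b}\varepsilon_b^2-\E[\varepsilon_b^2\mid X_b].
\]
Condition on the past at $\tau_b$. Let $O$ be the right end if the window is regular, and the whole window otherwise. Then $\mu_b$ and $\mu_b'$ have the form $\phi(O)=\E[\xi\mid O]$, where $\xi$ is a centered function of $\varepsilon_b$ with $\E|\xi|^3\le C$.

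The window is irregular with probability at most $C\ell e^{-R^\gamma/(2K)}\le n^{-c}$. Given $\varepsilon_b$, the law of its right end is within $\rho^\ell$ of $\Pi$. We can therefore construct $O'$, independent of $\varepsilon_b$, with $\PP(O\ne O')\le n^{-c}$. By the Cauchy--Schwarz inequality,
\begin{gather*}
\E|\phi(O)|=\E\big[\xi\{\operatorname{sgn}\phi(O)-\operatorname{sgn}\phi(O')\}\big]\le n^{-c},\\
\E\phi(O)^2\le\big(\E|\phi(O)|\;\E|\xi|^3\big)^{1/2}\le n^{-c}.
\end{gather*}
The expected number of windows in a cell is at most $CN$, and the $\psi_{ib}\mu_b$ are martingale differences. By Markov's inequality, with high probability, for all $k$ and $i$,
\[
\sum_b(|\mu_b|+|\mu_b'|)\le n^{-c}N,\qquad\Big\|\sum_b\psi_{ib}\mu_b\Big\|\le n^{-c}\sqrt N.
\]
Since $\operatorname{Var}_{P_b}(V_b)\le C+|\mu_b'|$, Step 3 now gives (ii). It also gives $|\sum_b\kappa_{ib}\mu_b|\le n^{-c}N^{-1/2}\le2^{-Ir_-}\sigma_h$. Together with \eqref{eq:bias}, this proves the second part of (iii).

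\medskip\noindent\emph{Step 5: the centering.} Given $\mathcal S_0$, the variable $\tilde f_k$ is a sum of independent terms. Its mean is within $C\sigma_h$ of $f_0(\bm x_k)$, its variance is at most $C/N$, and its centered terms are bounded by $CR/N$. As $R\sigma_h\to0$, Bernstein's inequality gives $|\tilde f_k-f_0(\bm x_k)|\le C\sigma_h$ for all $k$ with high probability. It follows that
\[
\sum_b|\bar e_b|\le\sum_b|\mu_b|+CN(h^{\min(r,1)}+\sigma_h)\le n^{-c}N.
\]
Responses of regular windows are bounded by $R$. By A1, the other responses are bounded by $\frac12\log^2n$ with high probability. Hence $|e_b|\le\log^2n$. All the events used are $\mathcal S$-measurable, and $E_1$ is their intersection with $E_0$. \qed

\subsection{Proof of Lemma~\ref{lem:tilt}}

Since $0\le w\le2^{-d-1}$, Lemma~\ref{lem:win}(ii) and Minkowski's inequality give $|\kappa_b(w)|\le C/N$ and $\sum_b\kappa_b(w)^2\operatorname{Var}_{P_b}(e_b)\le C/N$. Using $J\le\log n$ and $N\sigma_h^2=\log n$, we obtain
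\begin{equation}\label{eq:s}
|s_b|\le C\sigma_h,\qquad\sum_bs_b^2\operatorname{Var}_{P_b}(e_b)\le CJ.
\end{equation}
In particular $0\le\mathsf a_b\le2|s_b|\log^2n\le1$. Let $\bar{\mathsf a}_b=\E_{P_b}\mathsf a_b$. After tilting, the interior of window $b$ has $P_b$-density
\[
L_b=1-\mathsf a_b+\bar{\mathsf a}_b\frac{dQ_b}{dP_b}=1+s_b(e_b-\bar e_b)+\zeta_b,\qquad\zeta_b:=\bar{\mathsf a}_b\Big(\frac{dQ_b}{dP_b}-1\Big).
\]
The formula also holds for irregular windows, where $L_b=1$. We have $L_{k\lambda}=\prod_bL_b$.

Under $\mathbf P_k$ the $\zeta_b$ are independent, centered and bounded by $n^{-c}N^{-1/2}$. By Hoeffding's lemma, $\sum_b\zeta_b$ is sub-Gaussian with variance parameter at most $n^{-c}$. Each of $|s_be_b|$, $|s_b\bar e_b|$ and $|\zeta_b|$ is at most $N^{-1/2}\log^3n$. The mean value theorem therefore gives
\[
\log L_b-\log(1+s_be_b)=(\zeta_b-s_b\bar e_b)\{1+O(N^{-1/2}\log^3n)\}.
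\]
By Lemma~\ref{lem:win}(i) and \eqref{eq:s}, $\sum_b(|\zeta_b|+|s_b\bar e_b|)\le n^{-c}\sqrt N$. Also $-\sum_bs_b\bar e_b=l\theta_k(w)$. Thus, with a uniform remainder,
\[
\log(L_{k\lambda}/H_{k\lambda})=l\theta_k(w)+\sum_b\zeta_b+O(n^{-c}).
\]
The first bound follows because $|l\theta_k(w)|\le J$.

For the second, use $(1+x)^{\pm2}\le1\pm2x+Cx^2$ for $|x|\le1/2$, with $x=L_b-1$. This variable is centered, so $\mathbf E_kL_{k\lambda}^{\pm2}\le\exp\{C\sum_b\E_{P_b}(L_b-1)^2\}\le e^{CJ}$ by \eqref{eq:s}. \qed

\subsection{Proof of Lemma~\ref{lem:ext}}

Consider the Fej\'er kernel
\begin{equation}\label{eq:fejer}
\mathsf F(\varphi)=J^{-2}\Big|\sum_{l=0}^{J-1}e^{\mathrm il\varphi}\Big|^2=J^{-2}\sum_{|l|<J}(J-|l|)\cos l\varphi.
\end{equation}
With $\varphi_m=2\pi m/J$, it satisfies
\[
\sum_{m=1}^J\mathsf F(\varphi\pm\varphi_m)=1,\qquad\mathsf F(\varphi)\le\frac{\pi^2}{J^2\operatorname{dist}(\varphi,2\pi\mathbb Z)^2}.
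\]
For $|x|\le1$, let $\varphi=\arccos(e^x/3)$ and $q_m(x)=\frac12\{\mathsf F(\varphi-\varphi_m)+\mathsf F(\varphi+\varphi_m)\}$. Then $q(x)$ is a probability vector. Define $g(\varphi')$ by clipping $3\cos\varphi'$ to $[e^{-1},e]$ and taking the logarithm, and put $g_m=g(\varphi_m)$. The function $g$ is Lipschitz and $2\pi$-periodic, with $g(\pm\varphi)=x$. Hence $|g_m-x|>s/J$ forces $\varphi_m$ to be at circular distance at least $cs/J$ from both $\varphi$ and $-\varphi$. Summing the bound on $\mathsf F$ proves (i).

Next, $q_m(x)=J^{-2}\sum_{|l|<J}(J-|l|)\cos(l\varphi_m)\cos(l\varphi)$. The function $\cos l\varphi$ is a Chebyshev polynomial in $e^x/3$ whose coefficients have absolute sum at most $3^{|l|}$. Therefore
\[
q(x)=\sum_{l=0}^{J-1}\bm q_le^{lx},\qquad\bm q_l\in\R^J,\qquad\sum_l\|\bm q_l\|_1\le e^{C_3J}.
\]
Take the nodes $w_i=iw_*/J'$, $0\le i\le J'$, with Lagrange coefficients $\beta_i=\prod_{i'\ne i}(1-w_{i'})/(w_i-w_{i'})$. They satisfy
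\[
\sum_i|\beta_i|\le\sum_i\frac{(J'/w_*)^{J'}}{i!\,(J'-i)!}\le(2e/w_*)^{J'}.
\]
The entire function $\Phi=e^{l\theta}$ is bounded by $e^J$ on $|w|\le\varrho$. The residue theorem gives
\[
\Big|\Phi(1)-\sum_i\beta_i\Phi(w_i)\Big|=\bigg|\frac1{2\pi\mathrm i}\oint_{|w|=\varrho}\frac{\Phi(w)}{w-1}\prod_i\frac{1-w_i}{w-w_i}\,dw\bigg|\le\frac{\varrho\,e^J}{\varrho-1}(\varrho-w_*)^{-J'}.
\]
Since $\varrho-w_*>1$, the right side is at most $e^{-(C_3+1)J}$ when $J'$ is a large constant multiple of $J$. Let $\mathcal L$ consist of all pairs $(l,w_i)$, and set $\alpha_{(l,w_i)}=\beta_i\bm q_l$. This gives (ii) and the bound on the $\alpha_\lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:pert}}

Let $\bar L_k=|\mathcal L|^{-1}\sum_\lambda L_{k\lambda}$. The pairs $(W_k',\Xi_k)$ are independent across $k$, and $W_k'$ has $\mathbf P_k$-density $1+\vartheta(\bar L_k-1)$. By Lemma~\ref{lem:tilt}, the chi-square divergence of the law of $W'$ from that of $W$ is at most
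\begin{equation}\label{eq:chi}
(1+\vartheta^2e^{CJ})^M-1\le\exp(M^{-1/2}e^{CJ})-1.
\end{equation}
Bayes' formula gives
\[
\bar\Xi_k:=\E[\Xi_k\mid W']=\frac{\sum_\lambda\alpha_\lambda L_{k\lambda}/H_{k\lambda}}{1+\vartheta(\bar L_k-1)}(W_k').
\]
The denominator cancels against the density of $W_k'$. By \eqref{eq:theta} and Lemmas~\ref{lem:tilt} and~\ref{lem:ext},
\begin{equation}\label{eq:mean}
\E\|\bar\Xi_k-u_k\|_1\le\mathbf E_k\Big\|\sum_\lambda\alpha_\lambda\frac{L_{k\lambda}}{H_{k\lambda}}-u_k\Big\|_1+2\vartheta\le e^{CJ}n^{-c}+e^{-J}+2\vartheta.
\end{equation}
The same bound holds for $\E\sup_z|F_{\bar\Xi,W'}(z)-F_{u,W'}(z)|$.

For the fluctuations, Lemma~\ref{lem:tilt} gives $\mathbf E_k[L_{k\lambda}H_{k\lambda}^{-2}]\le\|L_{k\lambda}/H_{k\lambda}\|_4^2\,\|L_{k\lambda}^{-1}\|_2\le e^{CJ}$. Hence $\E\|\Xi_k\|_1^2\le e^{CJ}/\vartheta$. Given $W'$, the rows $\Xi_k-\bar\Xi_k$ are independent and centered, and $\chi_z(W')$ is fixed. For each $m$, order the cells by $\tilde f_k+\Theta g_m-\Gamma(\bar Y(W');\bm x_k)$. Then $\sum_k\chi_z(W')_{km}(\Xi_{km}-\bar\Xi_{km})$ is a partial sum in this order. Doob's $L^2$ inequality, summed over $m$, yields
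\begin{equation}\label{eq:fluct}
\E\sup_z|F_{\Xi,W'}(z)-F_{\bar\Xi,W'}(z)|\le\frac{2J}M\Big(\frac{Me^{CJ}}\vartheta\Big)^{1/2}\le e^{CJ}M^{-1/8}.
\end{equation}
The constants in \eqref{eq:chi}--\eqref{eq:fluct} do not depend on $c_2$. For small $c_2$, all three bounds are at most a negative power of $n$. Clipping cannot increase the error, since $F_{u,W'}$ takes values in $[0,1]$. \qed

\subsection{Proof of Lemma~\ref{lem:fixed}}

First condition on $\mathcal S$, on $E_1$. For $v\in\mathcal U$ write $\mathcal E(v,W)=\sup_z|F_{v,W}(z)-F_{u,W}(z)|\le1$. Note that $\|v-u\|^2\le2$ and $\|\chi_z\|^2\le J$.

Fix $0\le t<B$ and let $v'=\mathsf U_2\circ\dots\circ\mathsf U_{t+1}(v^{(0)})$, with $v'=v^{(0)}$ if $t=0$. Thus $v^{(t+1)}=\mathsf U_1(v')$. Put $\mathcal E_T=\sup_z|T^{(1)}(z)-F_{u,W^{(1)}}(z)|$. For the $z$ and $\Delta$ used in this last update,
\[
\big|\langle v'-u,\chi_z(W^{(1)})\rangle+\Delta\big|\le\mathcal E_T,\qquad1\ge|\Delta|\ge\mathcal E(v',W^{(1)})-\mathcal E_T.
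\]
Projection onto $\mathcal U$ does not increase the distance to $u$. Therefore
\begin{align*}
J\|v^{(t+1)}-u\|^2&\le J\|v'-u\|^2-\Delta^2+2\mathcal E_T\\
&\le J\|v'-u\|^2-\mathcal E(v',W^{(1)})^2+4\mathcal E_T.
\end{align*}
The array $v'$ is generated from $W^{(1)}$ by the same randomized rule that generates $v^{(t)}$ from $W$. By Lemma~\ref{lem:pert}, the laws of $(v',W^{(1)})$ and $(v^{(t)},W)$ are therefore within $n^{-c}$ in total variation, and $\E\mathcal E_T\le n^{-c}$. Taking expectations,
\[
\E\,\mathcal E(v^{(t)},W)^2\le J\,\E\|v^{(t)}-u\|^2-J\,\E\|v^{(t+1)}-u\|^2+(2J+5)n^{-c}.
\]
Average over $t$ and use the convexity of $\mathcal E(\cdot,W)^2$ to obtain
\begin{equation}\label{eq:back}
\E\sup_z|\widehat G_h(z)-F_{u,W}(z)|^2\le2J/B+(2J+5)n^{-c}\le3/\log^2n.
\end{equation}

Let $G_M$ be the empirical distribution function of the numbers $f_0(\bm x_k)-\Gamma(\bar Y_{n'};\bm x_k)$. Draw $k$ uniformly and then $m$ from $u_k$. By \eqref{eq:theta} and Lemma~\ref{lem:ext}(i),
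\[
|\tilde f_k+\Theta g_m-f_0(\bm x_k)|\le s\Theta/J+C\sigma_h/\log n
\]
except with probability $C/s$. Choose $s$ so that this probability is at most $\eta/3$, and then choose $C_2$ large. By \eqref{eq:tri}, $D_{\delta(h)}(F_{u,W},G_M)\le\eta/3$ on $E_1$.

Now remove the conditioning on $\mathcal S$. Given $\bar Y_{n'}$, the $\bm x_k$ are i.i.d. By \eqref{eq:origin} and the Dvoretzky--Kiefer--Wolfowitz inequality, $\sup_z|G_M(z)-G(z)|\le\eta/3$ on $E_1$ outside an event of probability $n^{-c}$. Apply Markov's inequality to \eqref{eq:back} at level $\eta/3$, and combine the three bounds by \eqref{eq:tri}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $h^*$ be the largest element of $\mathcal H$ not exceeding $h(r)$. Then $h^*>h(r)/2$, so $\delta(h^*)\le C\delta_n(r)$. Since $|\mathcal H|\le C\log n$, Lemma~\ref{lem:fixed} shows that $D_{\delta(h)}(\widehat G_h,G)\le\eta$ for all $h\le h^*$, outside an event of probability $\eta/4+C/\log n\le\eta$.

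When these bounds hold, $h^*$ passes the selection rule by \eqref{eq:tri}. Hence $\hat h\ge h^*$ and $\delta(\hat h)\le\delta(h^*)$. Consequently
\[
D_{3\delta(h^*)}(\widehat G,G)\le D_{2\delta(h^*)}(\widehat G_{\hat h},\widehat G_{h^*})+D_{\delta(h^*)}(\widehat G_{h^*},G)\le3\eta.\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Step 1: two priors.} Let $h=h(r)$ and, in this proof, $J=\lceil C_4\log n\rceil$ with $C_4$ large. Let $\psi:\R^d\to[0,1]$ be smooth, supported in $(0,1)^d$, and equal to one on $[\iota,1-\iota]^d$. Write $\psi_k(\bm x)=\psi(\bm x/h-k)$, where $k\in\mathbb Z^d$ indexes the grid cubes of side $h$ meeting $[-\Lambda',\Lambda']^d$. There are at most $n$ such cubes. Choose $\Lambda'$ large and then $\iota$ small, so that $\mathcal K=\bigcup_k\{\psi_k=1\}$ has standard Gaussian measure at least $0.999$. Put
\[
f_{\bm\theta}=a\sum_k\theta_k\psi_k,\qquad|\theta_k|\le1,\qquad a=c'h^r.
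\]
For a small constant $c'$, all these functions have $\|f_{\bm\theta}\|_{C^r}\le1$. Under each of them, the law of $\bm Y_{n+j-1}$ is within $da=o(1)$ in total variation of the standard Gaussian law.

For $e\in\{0,1\}$, let $\nu_e$ be the law of $\sin\varphi$, where $\varphi$ takes each value $\pi(i+e/2)/J$, $0\le i<2J$, with probability $\mathsf F(\varphi)/2$. Here $\mathsf F$ is given by \eqref{eq:fejer}. A trigonometric polynomial of degree below $2J$ averages to its constant term over any $2J$ equispaced points on the circle. Thus $\nu_0$ and $\nu_1$ are probability measures with equal moments up to order $J$. Moreover, $\nu_0\{0\}\ge1/2$, while $\nu_1$ is supported on $|\theta|\ge\sin(\pi/(2J))\ge1/J$. Under prior $e$, the $\theta_k$ are i.i.d.\ with law $\nu_e$.

\medskip\noindent\emph{Step 2: the two mixtures are indistinguishable.} At an exponentially small cost in total variation, start the chain from $\bm0$ at time $-n$. Reveal the whole path up to time $n$. Fix $k$ and all coefficients other than $\theta_k$. The likelihood ratio of $\theta_k=\theta$ to $\theta_k=0$ is
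\[
L(\theta)=e^{\theta S-\theta^2V/2},\qquad S=a\sum_t\psi_k(\bm Y_{t-1})\epsilon_t,\qquad V=a^2\sum_t\psi_k(\bm Y_{t-1})^2,
\]
where the $\epsilon_t$ are the innovations under $\theta_k=0$.

Given the path up to time $t-d$, the state $\bm Y_t$ visits cube $k$ with probability at most $h^d$. Apply Chernoff's bound along each residue class of $t$ modulo $d$, and note that $a^2nh^d=c'^2\log n$. This shows that $\Omega=\{V\le C_5\log n\}$ has probability at least $1-n^{-3}$ under every $f_{\bm\theta}$, for a constant $C_5$.

For complex $\theta$ we have $|L(\theta)|=L(\operatorname{Re}\theta)e^{(\operatorname{Im}\theta)^2V/2}$. Hence $\E_0[|L(\theta)|\one_\Omega]\le n^{2C_5}$ on $|\theta|=2$. By Cauchy's formula, the $m$th Taylor coefficient $L^{[m]}$ satisfies $\E_0[|L^{[m]}|\one_\Omega]\le2^{-m}n^{2C_5}$. The moments agree up to order $J$, so
\[
\E_0\Big|\int L\,d(\nu_0-\nu_1)\Big|\le2^{1-J}n^{2C_5}+2n^{-3}\le4n^{-3}
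\]
for large $C_4$. Change the priors of the at most $n$ coefficients one at a time. It follows that the two mixture laws of $\bar Y_n$ are $o(1)$ apart in total variation.

\medskip\noindent\emph{Step 3: the targets differ.} Let $\delta=a/(4J)$, which is at least $c\delta_n(r)$. Put $\widetilde m=\widetilde G(\delta)-\widetilde G(-2\delta)$, and regard $G$ as a measure. If $D_\delta(\widetilde G,G)\le1/25$, then
\[
G\{0\}-0.08\le\widetilde m\le G\big((-3\delta,2\delta]\big)+0.08.
\]
Under prior $0$, each $f_{\bm\theta}(\bm x)$ vanishes with probability at least $1/2$. Hence $\E\,G\{0\}\ge1/2-o(1)$, and $G\{0\}\ge1/4$ with probability at least $1/3-o(1)$. Under prior $1$, $|f_{\bm\theta}|\ge4\delta$ on $\mathcal K$. Hence $G((-3\delta,2\delta])$ has mean at most $0.001+o(1)$, and it exceeds $0.05$ with probability at most $0.02+o(1)$.

Let $\epsilon^\star$ be the supremum over $f_0$ of $\PP(D_\delta(\widetilde G,G)>1/25)$. The event $\{\widetilde m>0.15\}$ has probability at least $1/3-\epsilon^\star-o(1)$ under the first mixture, and at most $0.02+\epsilon^\star+o(1)$ under the second. Step 2 gives $\liminf\epsilon^\star\ge(1/3-0.02)/2>1/7$. \qed

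\subsection{Proof of Corollary~\ref{cor}}

Let $\omega_n\to\infty$. Theorem~\ref{thm:upper} with $\eta=1/m$ provides constants $C(m)$ and $n_0(m)$. Choose $m_n\to\infty$ so slowly that eventually $C(m_n)\le\omega_n$ and $n_0(m_n)\le n$. The resulting scheme satisfies $D_{\omega_n\delta_n(r)}(\widehat G,G)\to0$ in probability, with the stated uniformity. For any $\delta$, the L\'evy distance in Definition~\ref{def:pert} is at most $\max\{a_n\delta,D_\delta(\widehat G,G)\}$. Taking $\omega_n=(a_n\delta_n(r))^{-1/2}$ proves sufficiency in (i), and taking $\omega_n=\log\log n$ proves (ii).

For necessity, suppose $a_n\delta_n(r)\ge\epsilon_0>0$ along a subsequence, and let $c$ be as in Theorem~\ref{thm:lower}. A L\'evy distance below $\min\{c\epsilon_0,1/25\}$ then implies $D_{c\delta_n(r)}\le1/25$. That theorem rules out uniform pertinence.

For (iii), observe that
\[
\sup_z|\widehat G(z)-G(z)|\le D_{\delta_n^+}(\widehat G,G)+\sup_z\{G(z+\delta_n^+)-G(z)\}\to0
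\]
in probability. The largest jumps of $G$ and $\widehat G$ also tend to zero. So the $G$-mass of $[\widehat G^{-1}(\alpha/2),\widehat G^{-1}(1-\alpha/2)]$ tends to $1-\alpha$. Given $\bar Y_{n'}$, the estimate $\widehat G$ is independent of $A_{n+j}$. The coverage probability is therefore the conditional mean of this bounded mass, and it has the same limit. \qed

\end{document}
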